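# Connectedness of fuzzy C means clusters under a general membership degree weighting function: Critical dimension and topological analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

The clusters of k-means are convex. We ask whether the clusters of Fuzzy C Means (FCM) are at least connected, when the weight $u^m$ is replaced by any weighting function $g$ satisfying the axioms of Saha and Das. We use the squared Euclidean distance in $\mathbb R^d$, $d\ge2$, and distinct cluster representatives. A cluster is called connected if all its strict $\alpha$-cuts are connected.

We attach to $g$ an explicit index $\kappa(g)\in\{3,4,\dots,\infty\}$. If $d\ge2\kappa(g)$, every cluster is connected, whatever the number and position of the representatives. If $d<\kappa(g)$, a cluster can have arbitrarily many pieces, even at the global optimum for a finite dataset. Both bounds are best possible. The index is finite exactly when $g'(0)=0$ and some positive power of $g'$ is convex near $0$.

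For $g(u)=u^m$ and $c$ clusters, a cut can have nonzero reduced homology in degree $i\le d-2$ if and only if $c\ge d-i+2$ and $(m-1)(d-i-2)<2$. Finally, any $g$ that keeps all clusters in $\mathbb R^d$ connected makes all optimal representatives coincide on the uniform distribution in a ball, once $c$ is large.

*Keywords:* Fuzzy clustering; Weighting function; Connectedness; Superharmonic function; Morse theory

## 1. Introduction

A center-based clustering algorithm labels every point of the feature space once its representatives are fixed. In k-means the resulting clusters are Voronoi cells. In FCM [3] they are fuzzy sets. The usual notion of connectedness for a fuzzy set, which goes back to Rosenfeld [14], asks that its level sets be connected. If this fails, a point can belong to a cluster to a certain degree although every path from it to the representative passes through points of smaller degree.

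FCM memberships are known not to be convex or unimodal in general. Höppner and Klawonn [8] and Liao et al. [11] modified the algorithm for this reason. In another line of work, Klawonn and Höppner [9,10] replaced the weight $u^m$ by functions that allow zero memberships. Saha and Das [15] placed these in the axiomatic class of Consistent Membership-degree Weighting Functions (CMWFs) and studied the convergence of alternating optimization for that class. Yu et al. [18] analyzed the local stability of the solution in which all representatives coincide. Costa and Thompson [5] recently extended this local analysis to general weighting functions.

Can the freedom in the choice of a CMWF be used to keep every cluster in one piece? We know of no earlier criterion, even for $u^m$. There are two obstacles.

1. For a general CMWF the memberships are defined only implicitly, and they need not be differentiable.
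2. Connectedness is a global property, and it has to be decided for all configurations of any number of representatives.

We overcome both by an inversion centered at one representative, which turns each cut of its cluster into a sublevel set of an explicit sum of radial functions. Our contributions are as follows, for $d\ge2$ and distinct representatives.

1. We show that convexity of a power of $g'$, together with $g'(0)=0$, makes the cuts connected, and highly connected, in large enough dimension (Theorem 2).
2. We prove a converse (Theorem 3). The two results locate the critical dimension of every CMWF within a factor of two, and this factor cannot be reduced (Theorem 4 and Corollary 1).
3. We prove that no CMWF avoids both disconnected clusters and coincident optimal representatives for all numbers of clusters (Theorem 5 and Corollary 2).
4. We find the exact critical dimension for every example in [15]. For classical FCM we also determine the degrees $i\le d-2$ in which homology can occur (Theorem 6).

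Several tools are borrowed. The absence of wells in a superharmonic potential is Earnshaw's principle [6]. Morse theory was applied to point charges in [7,13], and an index bound for logarithmic potentials appears in [2]. The passage from partial traces of a Hessian to homotopy type is due to Sha [16] and Wu [17]. Inversion was used for weighted Voronoi diagrams in [1].

Section 2 sets up the problem, and Section 3 contains the analysis for general CMWFs. Section 4 treats the weighting functions in use. Section 5 concludes.

## 2. Fuzzy clusters with a generalized weighting function

### 2.1. Motivation

Consider classical FCM with $m=2$ in the complex plane. Put $\mathbf z_1=0$, and place three more representatives at the cube roots of unity. With $y=1/\bar x$, the first membership is $u_1(x)=1/(1+V(y))$, where

$$V(y)=\sum_{\omega^3=1}\frac1{|y-\omega|^2}=\frac{3(1-|y|^6)}{(1-|y|^2)\,|1-y^3|^2}.$$

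On $|y|=1/2$ we have $V\ge28/9$, so $u_1\le9/37$ on the circle $|x|=2$. But $u_1(0)=1$, and $u_1(x)\to1/4>9/37$ as $x\to\infty$. The first cluster is therefore disconnected. We shall see that for $m=2$ this can also happen in $\mathbb R^3$, and never in $\mathbb R^4$.

### 2.2. Weighting functions, memberships and cuts

**Definition 1** ([15]). A CMWF is a differentiable, strictly increasing and strictly convex function $g$ on $(0,1)$ that extends continuously to $[0,1]$ with $g(0)=0$ and $g(1)=1$.

The derivative $g'$ is continuous and strictly increasing. We write $g'(0)\in[0,\infty)$ and $g'(1)\in(0,\infty]$ for its limits. Let $h:[0,\infty]\to[0,1]$ be the inverse of $g'$, extended by $0$ below $g'(0)$ and by $1$ above $g'(1)$. This function is continuous and nondecreasing.

Throughout, $d\ge2$ and $c\ge2$. For $\mathcal Z=(\mathbf z_1,\dots,\mathbf z_c)\in(\mathbb R^d)^c$ put

$$M(\mathbf x;\mathcal Z)=\min\Big\{\sum_{l=1}^c g(u_l)\|\mathbf x-\mathbf z_l\|^2:\ u_l\ge0,\ \sum_{l=1}^c u_l=1\Big\}.\tag{1}$$

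The clustering problem **P** minimizes $\sum_iM(\mathbf x_i;\mathcal Z)$ over representatives in the convex hull of the data $\mathbf x_1,\dots,\mathbf x_n$. The formulation in [15] also forbids empty clusters. This does not change the infimum, and the minimizers in Lemma 3 below have no empty cluster.

A *configuration* is a tuple $\mathcal Z$ of distinct points. For a configuration, (1) has a unique minimizer $(u_l(\mathbf x))_l$. At $\mathbf x=\mathbf z_l$ it has $u_l=1$. Elsewhere,

$$u_l(\mathbf x)=h\big(\lambda/\|\mathbf x-\mathbf z_l\|^2\big),\tag{2}$$

where $\lambda>0$ is chosen so that the memberships sum to one. Indeed, (2) minimizes each term $g(u)\|\mathbf x-\mathbf z_l\|^2-\lambda u$ on $[0,1]$. Formula (2) includes the zero memberships that occur when $g'(0)>0$.

**Definition 2.** The *cuts* of cluster $j$ are the sets $\{\mathbf x\in\mathbb R^d:u_j(\mathbf x)>\alpha\}$, $0\le\alpha<1$. The cluster is *connected* if all its cuts are connected.

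By symmetry we study cluster $1$, and denote its cuts by $C_\alpha$. A nonempty space is *$r$-connected* if every continuous map into it from a sphere $S^i$, $0\le i\le r$, is homotopic to a constant. Thus $0$-connected means path-connected. By the Hurewicz theorem, the reduced integral homology $\tilde H_i$ of such a space vanishes for $i\le r$.

### 2.3. The index of a weighting function

**Definition 3.** Let $k\ge3$ and $p\ge0$ be integers. A CMWF satisfies condition $\mathrm A(k,p)$ if

$$g'(0)=0\quad\text{and}\quad(g')^{(k-2)/2}\ \text{ is convex on }\Big(0,\frac1{p+1}\Big).$$

The *index* $\kappa(g)$ is the least $k\ge3$ for which $\mathrm A(k,k)$ holds. If there is none, $\kappa(g)=\infty$.

Raising a nonnegative convex function to a power greater than one preserves convexity. Hence $\kappa(g)<\infty$ if and only if $g'(0)=0$ and $(g')^a$ is convex near $0$ for some $a>0$.

**Example 1.** Suppose $g'(u)$ is a constant multiple of $u^{m-1}e^{\theta u^m}$, with $m>1$ and $\theta\ge0$. Put $q=(k-2)/2$. If $q(m-1)\ge1$, then $(g')^q$ is a product of nonnegative nondecreasing convex functions, so $\mathrm A(k,0)$ holds. Otherwise $(g')^q(u)/u\to\infty$ as $u\to0$, so $\mathrm A(k,p)$ fails for every $p$. Thus $\kappa(g)=\lceil2+2/(m-1)\rceil$.

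### 2.4. Formulation as a potential problem

Suppose $g'(\alpha)>0$. This excludes only the case $\alpha=0=g'(0)$. In that case $C_0$ is the increasing union of the open sets $C_\alpha$, $\alpha>0$, and so it is $r$-connected whenever they all are. Define

$$\Theta(\mathbf x)=\sum_{l=2}^c h\Big(g'(\alpha)\frac{\|\mathbf x-\mathbf z_1\|^2}{\|\mathbf x-\mathbf z_l\|^2}\Big).\tag{3}$$

This function is jointly continuous in $\mathbf x$ and the configuration.

**Lemma 1.** *$C_\alpha=\{\Theta<1-\alpha\}$.*

**Proof.** This is clear at the representatives. At any other point, let $S(\lambda)$ be the sum of the right-hand sides of (2), and put $\lambda_0=g'(\alpha)\|\mathbf x-\mathbf z_1\|^2$. Then $S(\lambda_0)=\alpha+\Theta(\mathbf x)$. Also, $u_1(\mathbf x)>\alpha$ if and only if $\lambda>\lambda_0$.

If $S(\lambda_0)<1=S(\lambda)$, monotonicity gives $\lambda>\lambda_0$. Conversely, if $\lambda>\lambda_0$, the first term of $S$ is strictly smaller at $\lambda_0$ than at $\lambda$, so $S(\lambda_0)<1$. □

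Translate so that $\mathbf z_1=0$, and set $\mathbf y=\mathbf x/\|\mathbf x\|^2$ and $\mathbf y_l=\mathbf z_l/\|\mathbf z_l\|^2$. Since $\|\mathbf x-\mathbf z_l\|=\|\mathbf y-\mathbf y_l\|/(\|\mathbf y\|\|\mathbf y_l\|)$, the function $\Theta$ becomes

$$\Phi(\mathbf y)=\sum_{l=2}^c h\Big(\frac{g'(\alpha)\|\mathbf y_l\|^2}{\|\mathbf y-\mathbf y_l\|^2}\Big),\qquad\Phi(\infty)=0.\tag{4}$$

Let $\Omega=\{\Phi<1-\alpha\}$, an open subset of $S^d=\mathbb R^d\cup\{\infty\}$. The cut $C_\alpha$ is homeomorphic to $\Omega\setminus\{0\}$. Removing a point from a $d$-manifold does not affect homotopy or homology in degrees at most $d-2$. In those degrees we may therefore work with $\Omega$.

**Lemma 2.** *If the configuration lies in an affine subspace $L$ of dimension $k$, $2\le k\le d$, then $\tilde H_{d-k}(C_\alpha)\cong\tilde H_0(C_\alpha\cap L)$.*

**Proof.** With $\mathbf z_1=0$, the subspace $L$ is linear and contains every $\mathbf y_l$. Moving orthogonally towards $L$ does not decrease $\Phi$. Hence the nonempty compact set $K=S^d\setminus\Omega$ deformation retracts onto $K\cap L$.

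Alexander duality [4, Ch. VI] states that $\tilde H_i(S^d\setminus K)$ is isomorphic to the reduced Čech cohomology of $K$ in degree $d-i-1$. Applying it in $S^d$ and in $S^k=L\cup\{\infty\}$ gives

$$\tilde H_{d-k}(\Omega)\cong\check H^{k-1}(K)\cong\check H^{k-1}(K\cap L)\cong\tilde H_0(\Omega\cap S^k).\qquad\square$$

We shall also use the following computation. Let $\mathbf w_0,\dots,\mathbf w_k$ be the vertices of a regular simplex inscribed in the sphere $\|\mathbf w\|=r$ of $\mathbb R^k$. Let $f$ be radial and smooth near that sphere. Since $\sum\mathbf w_i=0$ and $\sum\mathbf w_i\mathbf w_i^{T}=\frac{k+1}kr^2I$, at $\mathbf w=0$ we have

$$\nabla\sum_if(\mathbf w-\mathbf w_i)=0,\qquad\nabla^2\sum_if(\mathbf w-\mathbf w_i)=\frac{k+1}{k}\,\Delta f(\mathbf w_0)\,I.\tag{5}$$

## 3. Topological analysis of clustering with CMWF

### 3.1. Connectivity of the cuts

We begin with two facts that do not depend on the weighting function.

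**Theorem 1.** *For every CMWF and every configuration the following hold.*

1. *If $\alpha\ge1/2$, then $C_\alpha$ is star-shaped about $\mathbf z_1$.*
2. *If $c\le k+1$, where $2\le k\le d$, then every cut is $(d-k)$-connected. In particular, all clusters are connected when $c\le d+1$.*

**Proof.** For the first part, let $\mathbf z_1=0$ and $\mathbf x\in C_\alpha$. Then $u_1(\mathbf x)>u_l(\mathbf x)$ for $l\ge2$. Hence $\|\mathbf x\|<\|\mathbf x-\mathbf z_l\|$, that is, $2\langle\mathbf x,\mathbf z_l\rangle<\|\mathbf z_l\|^2$. It follows that $\|\mathbf x-\mathbf z_l/t\|\ge\|\mathbf x-\mathbf z_l\|$ for $0<t\le1$. Therefore $\Theta(t\mathbf x)\le\Theta(\mathbf x)$.

For the second part, the points $\mathbf y_l$ lie in an affine subspace $E$ of dimension $k-1$. If $i\le d-k$, general position lets us deform any map $S^i\to\Omega$ slightly so that it misses $E\cup\{\infty\}$. Now push every image point orthogonally away from $E$ to $\infty$. Since $\Phi$ does not increase along the way, this contracts the map inside $\Omega$. □

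The next result holds for any number of clusters.

**Theorem 2.** *Let $g$ satisfy $\mathrm A(k,p)$, and let $d\ge k+p$. Then every cut of every configuration in $\mathbb R^d$ is $(d-k-p)$-connected.*

**Proof.** We may assume $\alpha>0$. Put $\beta=1-\alpha<1$, $q=(k-2)/2$ and $\sigma(t)=h(t^{1/q})$. Let $t_1=g'(1/(p+1))^q\in(0,\infty]$. On $[0,t_1)$ the function $\sigma$ is the inverse of $(g')^q$, so it is concave there. Moreover $\sigma(t_1)=1/(p+1)$. For suitable constants $a_l>0$,

$$\Phi(\mathbf y)=\sum_l\sigma\big(a_l\|\mathbf y-\mathbf y_l\|^{-2q}\big).$$

*Smoothing.* Let $\chi_\epsilon$ be a smooth probability density supported in $(0,\epsilon)$. Define

$$\sigma_\epsilon(t)=\int\sigma(t+\tau)\chi_\epsilon(\tau)\,d\tau+\frac{\epsilon t}{1+t},\qquad v_l(\mathbf y)=a_l\big(\|\mathbf y-\mathbf y_l\|^2+\epsilon\big)^{-q},$$

and put $\Phi_\epsilon=\sum_l\sigma_\epsilon(v_l)$. Then $\sigma_\epsilon\ge\sigma$ and $\sigma_\epsilon'>0$, while $\sigma_\epsilon''\le0$ on $(0,t_1-\epsilon)$. The functions $\sigma$ and $r\mapsto\sigma(a_lr^{-q})$ are uniformly continuous on $[0,\infty)$. Hence the smooth functions $\Phi_\epsilon$ converge uniformly to $\Phi$.

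*The Hessian.* Call $l$ *exceptional* at $\mathbf y$ if $v_l(\mathbf y)\ge t_1-\epsilon$. If $t_1=\infty$, no index is exceptional. Otherwise take $\epsilon$ so small that $(p+1)\sigma(t_1-\epsilon)>\beta$. At a point where $\Phi_\epsilon\le\beta$, at most $p$ indices are then exceptional.

Fix such a point. Let $T$ be the orthogonal complement of the vectors $\mathbf y-\mathbf y_l$ with $l$ exceptional, so that $\dim T\ge d-p$. Let $\Pi\subseteq T$ be a subspace of dimension $k$. Write $\rho_l=\|\mathbf y-\mathbf y_l\|^2+\epsilon$. Since $2(q+1)=k$,

$$\nabla^2v_l=2qa_l\rho_l^{-q-1}\Big(-I+\frac{k}{\rho_l}(\mathbf y-\mathbf y_l)(\mathbf y-\mathbf y_l)^T\Big).$$

The trace of this form on $\Pi$ is strictly negative, because $\|\mathbf y-\mathbf y_l\|^2<\rho_l$. Next,

$$\operatorname{tr}_\Pi\nabla^2\big(\sigma_\epsilon(v_l)\big)=\sigma_\epsilon'(v_l)\operatorname{tr}_\Pi\nabla^2v_l+\sigma_\epsilon''(v_l)\,\|\operatorname{proj}_\Pi\nabla v_l\|^2.$$

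The last term vanishes if $l$ is exceptional, and it is nonpositive otherwise. Thus $\operatorname{tr}_\Pi\nabla^2\Phi_\epsilon<0$ for every such $\Pi$. The restriction of $\nabla^2\Phi_\epsilon$ to $T$ therefore has at most $k-1$ nonnegative eigenvalues. We conclude that

$$\nabla^2\Phi_\epsilon\text{ has at least }d-k-p+1\text{ negative eigenvalues wherever }\Phi_\epsilon\le\beta.\tag{6}$$

*Topology.* Let $f:S^i\to\Omega$ be continuous, with $i\le d-k-p$. Choose $\eta>0$ such that $\Phi\le\beta-4\eta$ on its image. Take $\epsilon$ so small that (6) holds and $\sup|\Phi_\epsilon-\Phi|<\eta/2$. Fix $R>\max_l\|\mathbf y_l\|$. The radial derivative of $\Phi_\epsilon$ is negative on $\|\mathbf y\|\ge R$, and $\Phi_\epsilon$ everywhere exceeds its limit at infinity.

Add to $\Phi_\epsilon$ a small generic linear function, multiplied by a compactly supported cutoff that equals $1$ on $\|\mathbf y\|\le R$. By Sard's theorem the result $G$ is a Morse function. It retains the two properties just mentioned and satisfies $|G-\Phi|<\eta$. At its critical points it has the same Hessian as $\Phi_\epsilon$.

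Choose a regular value $b\in(\beta-3\eta,\beta-2\eta)$, and put $X_b=\{G\le b\}\cup\{\infty\}$. Then $f(S^i)\subseteq X_b\subseteq\Omega$, and $\Phi_\epsilon\le\beta$ on $X_b$. Also $G(\infty)\le\eta<b$. For $b_0$ slightly above $G(\infty)$, the set $X_{b_0}$ lies outside the ball of radius $R$ and contracts radially to $\infty$.

The set $\{b_0\le G\le b\}$ is compact. By Morse theory [12, §3], $X_b$ is obtained from $X_{b_0}$, up to homotopy, by attaching one cell for each critical point. The dimension of that cell is the number of negative eigenvalues of the Hessian. By (6), all these dimensions exceed $d-k-p$. So $X_b$ is $(d-k-p)$-connected, and $f$ contracts in $\Omega$. □

### 3.2. Existence of disconnected cuts

**Definition 4.** A CMWF *tears in dimension $k$* if, for every $N\ge1$, there exist a configuration in $\mathbb R^k$, a level $\alpha$ with $g'(\alpha)>0$, points $\mathbf x_1,\dots,\mathbf x_N$ and a compact set $\Sigma$ such that:

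1. $\mathbf z_1,\mathbf x_1,\dots,\mathbf x_N$ lie in different components of $\mathbb R^k\setminus\Sigma$;
2. $\Theta(\mathbf x_\nu)<1-\alpha$ for every $\nu$, and $\Theta>1-\alpha$ on $\Sigma$.

The cut $C_\alpha$ then has at least $N+1$ components. Such cuts also arise as exact solutions of the clustering problem.

**Lemma 3.** *Let $g$ tear in dimension $k\ge2$, and let $d\ge k$ and $N\ge1$. There are a finite dataset in $\mathbb R^d$ and a number of clusters for which every global minimizer of **P** is a configuration with a cut whose $\tilde H_{d-k}$ has rank at least $N$. If $d=k$, at least $N+1$ components of this cut contain data points.*

**Proof.** Take the objects of Definition 4 in $\mathbb R^k\subseteq\mathbb R^d$. Let the data consist of $\mathbf x_1,\dots,\mathbf x_N$ and, for each $l$, of $J$ distinct points of $\mathbb R^k$ within distance $1/J$ of $\mathbf z_l$. The objective at $\mathcal Z$ is bounded independently of $J$.

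By Jensen's inequality, $M(\mathbf x;\mathcal Z^*)\ge c\,g(1/c)\min_j\|\mathbf x-\mathbf z_j^*\|^2$. So every global minimizer $\mathcal Z^*$ has a representative within $O(J^{-1/2})$ of each $\mathbf z_l$. After relabeling, $\mathcal Z^*\to\mathcal Z$ as $J\to\infty$, uniformly over the minimizers.

For large $J$ the strict inequalities of Definition 4 therefore hold for $\mathcal Z^*$, and the data points near $\mathbf z_1$ belong to the cut. Since $\mathcal Z^*$ lies in $\mathbb R^k$, Lemma 2 applies. □

Put $\phi(r)=h(r^{-2})$. A *well in dimension $k$* consists of finitely many distinct points $\mathbf w_i\in\mathbb R^k$ and a radius $\delta>0$ such that $\Psi(\mathbf w)=\sum_i\phi(\|\mathbf w-\mathbf w_i\|)$ satisfies

$$\Psi(0)<1\qquad\text{and}\qquad\Psi(0)<\min_{\|\mathbf w\|=\delta}\Psi(\mathbf w).\tag{7}$$

In (4), the level $\alpha$ determines both the threshold and the scale of the terms. The next lemma removes this coupling. It uses auxiliary representatives near $\mathbf z_1$, which contribute an almost constant amount to $\Phi$.

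**Lemma 4.** *If $g'(0)=0$ and $g$ has a well in dimension $k\ge2$, then $g$ tears in dimension $k$.*

**Proof.** Choose $\beta<1$ with $\Psi(0)<\beta<\min_{\|\mathbf w\|=\delta}\Psi$. Choose distinct unit vectors $\mathbf e_1,\dots,\mathbf e_N$. For a large integer $J$, put

$$\alpha=\frac{1-\beta}{J+1},\qquad\epsilon=\sqrt{g'(\alpha)}.$$

Then $\epsilon\to0$ as $J\to\infty$. As the points $\mathbf y_l$, take all the points $\mathbf e_\nu+\epsilon\mathbf w_i$, together with $J$ auxiliary points.

Evaluate (4) at $\mathbf y=\mathbf e_\nu+\epsilon\mathbf w$, where $\|\mathbf w\|\le\delta$. The terms of the $\nu$th group are $h(\|\mathbf e_\nu+\epsilon\mathbf w_i\|^2/\|\mathbf w-\mathbf w_i\|^2)$. Their sum tends uniformly to $\Psi(\mathbf w)$. The terms of the other groups are $h(O(\epsilon^2))$ and tend to $0$.

Now fix a large $J$, and let the auxiliary points tend to infinity. Each of their terms tends uniformly to $h(g'(\alpha))=\alpha$. Hence $\Phi(\mathbf e_\nu+\epsilon\mathbf w)-(1-\alpha)$ can be made uniformly as close as we wish to

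$$\Psi(\mathbf w)+J\alpha-1+\alpha=\Psi(\mathbf w)-\beta.$$

Thus $\Phi<1-\alpha$ at each $\mathbf e_\nu$, and $\Phi>1-\alpha$ on the sphere of radius $\epsilon\delta$ about it. These spheres bound disjoint balls that avoid $0$. Inverting back gives the points $\mathbf x_\nu$ and the set $\Sigma$. □

**Theorem 3.** *Every CMWF tears in each dimension $k$ with $2\le k<\kappa(g)$. If $g'(0)>0$, one can take $\alpha=0$, so that the pieces are separated by regions of zero membership.*

**Proof.** *Case 1: $g'(0)>0$.* Choose a finite subset $Y$ of the unit sphere of $\mathbb R^k$ so dense that every unit vector $\mathbf x$ has two points $\mathbf z\in Y$ with $h(g'(0)/\|\mathbf x-\mathbf z\|^2)>1/2$. Take as representatives $\mathbf z_1=0$ and the points of $RY,R^2Y,\dots,R^NY$. For $\alpha=0$ we have $\Theta>1$ on the spheres of radii $R,\dots,R^N$. Let $\Sigma$ be their union.

Choose $\mathbf x_\nu$ of norm $R^{\nu+1/2}$. As $R\to\infty$, each ratio $\|\mathbf x_\nu\|/\|\mathbf x_\nu-\mathbf z_l\|$ tends to $0$ or $1$. Since $h(g'(0))=0$, we get $\Theta(\mathbf x_\nu)\to0$. This verifies Definition 4.

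*Case 2: $g'(0)=0$.* Let $\xi(r)=r^{2-k}$ if $k\ge3$, and $\xi(r)=-\log r$ if $k=2$. Then $\xi(\|\mathbf w\|)$ is harmonic on $\mathbb R^k\setminus\{0\}$. Regard $\phi$ as a function of $\xi$ on the interval where $0<\phi<1/(k+1)$.

This function is not concave. For $k\ge3$ it is the inverse of $(g')^{(k-2)/2}$, and $\mathrm A(k,k)$ fails. For $k=2$ it is positive and strictly increasing on an interval unbounded below, which excludes concavity.

So on some compact subinterval $[a,b]$ the function $\phi$ falls below its chord $\ell$. For small $\epsilon>0$, the function $\phi-\ell-\epsilon(\xi-a)(\xi-b)$ vanishes at both ends and has a negative minimum at an interior point $\xi(r_0)$. Hence there is a quadratic polynomial $f(\xi)$, with leading coefficient $\epsilon$, such that $f\le\phi$ near $\xi(r_0)$, with equality there.

As a radial function on $\mathbb R^k$, this polynomial satisfies $\Delta f=2\epsilon\,\xi'(r)^2>0$. Let $\mathbf w_0,\dots,\mathbf w_k$ be a regular simplex inscribed in the sphere of radius $r_0$. By (5), $\sum_if(\mathbf w-\mathbf w_i)$ has a strict local minimum at $0$. So does $\Psi$, which dominates this sum near $0$ and agrees with it at $0$. Finally, $\Psi(0)=(k+1)\phi(r_0)<1$. We have found a well, and Lemma 4 applies. □

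### 3.3. The critical dimension

Theorem 2 loses $p$ dimensions when nothing is assumed about memberships above $1/(p+1)$. This loss is unavoidable.

**Theorem 4.** *For all $k\ge3$ and $p\ge1$, some CMWF satisfies $\mathrm A(k,p)$ and tears in dimension $k+p-1$. It can be chosen proportional to $u^{k/(k-2)}$ on $(0,1/(p+1))$.*

**Proof.** We build a well from a simplex, which confines $k-1$ directions, and $p$ steep walls, which confine the rest.

Put $s=k-2$. Choose $r_1\in(0,1/2)$ with $kr_1^s<1$, and set $\rho=r_1/2$ and $A=r_1^s/(p+1)$. Write $\mathbf w=(\boldsymbol\xi,\boldsymbol\zeta)\in\mathbb R^{k-1}\times\mathbb R^p$. Let $\mathbf e_1,\dots,\mathbf e_p$ be the coordinate vectors of the second factor. Let $\mathbf v_1,\dots,\mathbf v_k$ be a regular simplex inscribed in the unit sphere of the first factor. For $t>0$ put

$$\mathbf a_i=(\mathbf v_i,t,\dots,t),\qquad P(\mathbf w)=\sum_{i=1}^k\|\mathbf w-\mathbf a_i\|^{-s}.$$

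We claim that, for small $t$, the origin is a strict local minimum of $P$ on

$$E=\{\mathbf w:\ \|\mathbf w+\rho\mathbf e_l\|\ge\rho\ \text{ for }l=1,\dots,p\}.$$

At $0$, the $\boldsymbol\xi$-gradient of $P$ vanishes, and each $\zeta_l$-derivative equals $\gamma=kst(1+pt^2)^{-s/2-1}>0$. By (5), the $\boldsymbol\xi$-Hessian at $0$ tends to $\frac{ks}{k-1}I$ as $t\to0$. Fix $t$ so small that this Hessian exceeds $sI$ and $\gamma p/\rho<s/4$.

On $E$ we have $\zeta_l\ge-\|\mathbf w\|^2/(2\rho)$, and hence $\zeta_l\ge|\zeta_l|-\|\mathbf w\|^2/\rho$. Taylor's formula gives

$$P(\mathbf w)-P(0)\ge\gamma\sum_l|\zeta_l|-\frac s4\|\mathbf w\|^2+\frac s2\|\boldsymbol\xi\|^2-O\big(\|\boldsymbol\zeta\|\|\mathbf w\|+\|\mathbf w\|^3\big).$$

The right-hand side is positive for small $\mathbf w\ne0$, which proves the claim.

Choose $\delta\in(0,\rho)$ and $b>0$ such that $P\ge P(0)+2b$ on $E\cap\{\|\mathbf w\|=\delta\}$. By compactness, for all small $\eta>0$,

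$$P(\mathbf w)\ge P(0)+b\quad\text{if }\|\mathbf w\|=\delta\text{ and }\|\mathbf w+\rho\mathbf e_l\|\ge\rho-\eta\text{ for all }l.\tag{8}$$

Define $\phi(r)=Ar^{-s}$ for $r\ge r_1$, so that $\phi(r_1)=1/(p+1)$. Put $\phi(\rho)=1/(p+1)+\eta$ and $\phi=1$ on $[0,\rho-\eta]$. Interpolate linearly on the two remaining intervals.

The function $\tau\mapsto\phi(\tau^{-1/2})$ is an increasing homeomorphism from $[0,(\rho-\eta)^{-2}]$ onto $[0,1]$. Its inverse is therefore a constant multiple of the derivative of a CMWF $g$. The constant only rescales lengths in (7), so we may ignore it. On $(0,1/(p+1))$ the function $(g')^{s/2}$ is proportional to $u$. Hence $g$ has the stated form and satisfies $\mathrm A(k,p)$.

Form $\Psi$ from the points $\mathbf a_i$ and $-\rho\mathbf e_l$. Since $AP(0)\le Ak<1/(p+1)$,

$$\Psi(0)=AP(0)+\frac p{p+1}+p\eta<1$$

for small $\eta$. On the sphere $\|\mathbf w\|=\delta$, the distances to the $\mathbf a_i$ exceed $r_1$, and the distances to the $-\rho\mathbf e_l$ are less than $r_1$. At the points covered by (8) we thus have

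$$\Psi\ge AP(0)+Ab+\frac p{p+1},$$

which exceeds $\Psi(0)$ once $p\eta<Ab$. At the other points of the sphere, $\Psi\ge1>\Psi(0)$. So (7) holds, and Lemma 4 applies. □

**Corollary 1.** *Let $g$ be a CMWF.*

1. *If $2\le d<\kappa(g)$, then $g$ tears in dimension $d$.*
2. *If $d\ge2\kappa(g)$, all clusters of all configurations in $\mathbb R^d$ are connected.*
3. *For every $k\ge3$ there are two CMWFs of index $k$, one whose clusters are all connected for $d\ge k$, and one that tears in dimension $2k-1$.*

*In particular, $g$ guarantees connected clusters in all sufficiently large dimensions if and only if $g'(0)=0$ and some positive power of $g'$ is convex near $0$.*

**Proof.** The first part is Theorem 3. The second is Theorem 2 with $k=p=\kappa(g)$. For the third, take $u^{k/(k-2)}$, which satisfies $\mathrm A(k,0)$, and the function of Theorem 4 with $p=k$. Both have index $k$, by the computation in Example 1. □

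### 3.4. Connected clusters force coincident representatives

The convexity needed for connectedness has a cost. Let $B$ be the closed unit ball of $\mathbb R^d$, and put $F(\mathcal Z)=\int_BM(\mathbf x;\mathcal Z)\,d\mathbf x$. Up to a constant factor, this is the clustering objective for uniform data in $B$.

**Theorem 5.** *Let $d\ge3$, and let $g$ satisfy $\mathrm A(d,d)$. For all sufficiently large $c$, the unique global minimizer of $F$ is $\mathbf z_1=\dots=\mathbf z_c=0$. For each such $c$, all global minimizers of **P** for $n$ independent uniform points in $B$ converge almost surely to this tuple as $n\to\infty$.*

**Proof.** For $\lambda,D>0$,

$$\max_{0\le u\le1}\big(\lambda u-Dg(u)\big)=\int_0^1\big(\lambda-Dg'(u)\big)_+du=\int_0^\lambda h(\mu/D)\,d\mu.$$

Apply this to each term of (1), with $\lambda=g'(1/c)\|\mathbf x\|^2$. We obtain

$$M(\mathbf x;\mathcal Z)\ge\|\mathbf x\|^2\int_0^{g'(1/c)}\Big[1-\sum_{l=1}^ch\Big(\frac{\mu\|\mathbf x\|^2}{\|\mathbf x-\mathbf z_l\|^2}\Big)\Big]d\mu.$$

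Equality holds at $\mathcal Z=0$, where every maximum is attained at $u=1/c$. Consequently,

$$F(\mathcal Z)-F(0)\ge\sum_{l=1}^c\int_0^{g'(1/c)}Q_\mu(\mathbf z_l)\,d\mu,\tag{9}$$

where

$$Q_\mu(\mathbf z)=\int_B\|\mathbf x\|^2\Big[h(\mu)-h\Big(\frac{\mu\|\mathbf x\|^2}{\|\mathbf x-\mathbf z\|^2}\Big)\Big]d\mathbf x.$$

We have $Q_\mu(0)=0$ and $g'(1/c)\to0$ as $c\to\infty$. It therefore suffices to find $\mu_0>0$ such that $Q_\mu(\mathbf z)>0$ for all $0<\mu<\mu_0$ and all $\mathbf z\ne0$.

Put $q=(d-2)/2$, $\tau=g'(1/(d+1))$ and $\rho=\min(\|\mathbf z\|/2,1)$. Assume $\mu\le\tau/4$. Split $h=h_1+h_2$, where $h_1=\min(h,1/(d+1))$. Then $h(\mu)=h_1(\mu)$. By $\mathrm A(d,d)$, the function $\sigma(t)=h_1(t^{1/q})$ is concave and nondecreasing on $[0,\infty)$.

By Newton's theorem, the mean of $\|\mathbf x-\mathbf z\|^{2-d}$ over the sphere $\|\mathbf x\|=r$ is $\max(r,\|\mathbf z\|)^{2-d}$. Jensen's inequality then shows that the mean of $h_1(\mu r^2/\|\mathbf x-\mathbf z\|^2)$ over this sphere is at most

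$$h_1\big(\mu\min(1,r^2/\|\mathbf z\|^2)\big).$$

This is at most $h(\mu)$ for every $r$, and at most $h(\mu/4)$ for $r\le\rho$. Let $a>0$ be the slope of the chord of $\sigma$ over $[(\tau/4)^q,\tau^q]$. By concavity,

$$h(\mu)-h(\mu/4)\ge a(1-4^{-q})\mu^q.$$

The contribution of $h_1$ to $Q_\mu(\mathbf z)$ is thus at least $A_1\mu^q\rho^{d+2}$, where $A_1>0$ depends only on $g$ and $d$.

The function $h_2$ is at most $1$ and vanishes on $[0,\tau]$. It contributes only at points $\mathbf x\in B$ with $\|\mathbf x-\mathbf z\|<(\mu/\tau)^{1/2}\|\mathbf x\|$. Such points satisfy $\|\mathbf x\|\le\min(2\|\mathbf z\|,1)\le4\rho$. They therefore lie in the ball of radius $4\rho(\mu/\tau)^{1/2}$ about $\mathbf z$. The contribution of $h_2$ is at least $-A_2\mu^{d/2}\rho^{d+2}$, where $A_2$ again depends only on $g$ and $d$. Since $d/2=q+1$,

$$Q_\mu(\mathbf z)\ge(A_1-A_2\mu)\,\mu^q\rho^{d+2}.$$

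This proves the first assertion.

For the second, $M$ is continuous on the compact set $B\times B^c$. By the uniform strong law of large numbers, the averaged sample objective converges uniformly to $F/\operatorname{vol}(B)$, almost surely. Its minimizers therefore converge to the unique minimizer of $F$. □

**Corollary 2.** *For every CMWF and every $d\ge2$, at least one of the following holds.*

1. *For every $N$, there are a finite dataset in $\mathbb R^d$ and a number of clusters for which every global minimizer has a cut with more than $N$ components containing data points.*
2. *For every large $c$, the optimal clustering of the uniform distribution in a ball places all $c$ representatives at the center.*

**Proof.** If $d<\kappa(g)$, apply Theorem 3 and Lemma 3. Otherwise $\mathrm A(d,d)$ holds, since $\mathrm A(k,k)$ implies $\mathrm A(k+1,k+1)$. Then Theorem 5 applies. □

## 4. Results for the weighting functions in use

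### 4.1. Classical FCM

For power functions, the dependence on the fuzzifier, the dimension and the number of clusters can be determined exactly.

**Theorem 6.** *Let $g(u)=u^m$ with $m>1$, and let $0\le i\le d-2$. Some configuration of $c$ representatives in $\mathbb R^d$ has a cut with $\tilde H_i\ne0$ if and only if*

$$c\ge d-i+2\qquad\text{and}\qquad(m-1)(d-i-2)<2.$$

**Proof.** Put $k=d-i\ge2$. If $c\le k+1$, every cut is $i$-connected by Theorem 1. If $(m-1)(k-2)\ge2$, then $\mathrm A(k,0)$ holds, and every cut is $i$-connected by Theorem 2.

Conversely, suppose that $c\ge k+2$ and $s=2/(m-1)>k-2$. In inverted coordinates $u_1=1/(1+V)$, where

$$V(\mathbf y)=\sum_{l\ge2}\big(\|\mathbf y_l\|/\|\mathbf y-\mathbf y_l\|\big)^s.$$

First take $k+1$ points $\mathbf y_l$ forming a regular simplex inscribed in the unit sphere of $\mathbb R^k$. In $\mathbb R^k$ we have $\Delta r^{-s}=s(s+2-k)r^{-s-2}>0$. By (5), $V$ has a strict local minimum at $0$ within $\mathbb R^k$. Choose $\delta$, $\beta$ and a point $\mathbf y^*\in\mathbb R^k$ with $0<\|\mathbf y^*\|<\delta$, such that $V(\mathbf y^*)<\beta$ and $V>\beta$ on the sphere of radius $\delta$ in $\mathbb R^k$.

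Now add $c-k-2$ further points $\mathbf y_l\in\mathbb R^k$ of very small norm. They only increase $V$, and they change $V(\mathbf y^*)$ arbitrarily little. The cut at level $1/(1+\beta)$ thus has a disconnected intersection with $\mathbb R^k$. Lemma 2 completes the proof. □

For the common choice $m=2$, disconnected clusters occur exactly when $d=2$ and $c\ge4$, or $d=3$ and $c\ge5$. In $\mathbb R^4$ all cuts are connected, but six representatives can produce a non-contractible loop. For $d\ge5$ all cuts are simply connected.

### 4.2. Other weighting functions

Table 1 covers all the examples of [15], in the notation of that paper, and the function proposed in [5]. The first three rows follow from Example 1, Theorem 2 with $p=0$, and Theorem 3. In the remaining rows $g'(0)>0$, so Theorem 3 applies in every dimension.

**Table 1.** Dimensions $d\ge2$ in which all clusters are connected, for every number and position of the representatives.

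| Weighting function | Dimensions |
|---|---|
| $g_{1,m}=u^m$ | $d\ge2+2/(m-1)$ |
| $g_{3,m}=(e^{u^m}-1)/(e-1)$ | $d\ge2+2/(m-1)$ |
| $g_4=(e^{u^2/2}-1)/(e^{1/2}-1)$ | $d\ge4$ |
| $g_5=(e^{-(u-2)^2/2}-e^{-2})/(e^{-1/2}-e^{-2})$ | none |
| $g_{6,\beta}=\big((1-\beta)u^2+2\beta u\big)/(1+\beta)$, $0<\beta<1$ | none |
| $g_{7,\beta}=(e^{\beta u}-1)/(e^\beta-1)$, including $g_2=g_{7,1}$ | none |
| $1-(1-u)^{1/m}$, $m>1$ | none |

The property $g'(0)>0$ was introduced so that a point could have zero membership in a distant cluster. The same property allows the support of a cluster to break into pieces in every dimension.

## 5. Conclusion

For the squared Euclidean distance, the connectedness of FCM clusters is governed by the convexity of powers of $g'$. We characterized the CMWFs that guarantee connected clusters in all sufficiently large dimensions, and obtained exact thresholds for the weighting functions in Table 1. We also showed that this guarantee forces the representatives to collapse on uniform data in a ball when the number of clusters is large.

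For an individual CMWF and $\kappa(g)\le d<2\kappa(g)$, the index alone does not decide connectedness, as Corollary 1 shows. We have not found an exact criterion in that range. Our disconnected examples are also worst-case constructions, and by Theorem 1 they occur only at levels below $1/2$. It remains open how often the extra pieces appear on typical data, and how many a given number of representatives can produce.
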